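# The Size of Arc-Consistent Encodings of Pseudo-Boolean Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

The polynomial SAT encodings of Pseudo-Boolean inequalities in the literature obtain generalized arc-consistency (GAC) by repeating a weaker encoding once for each variable. For $n$ variables and unrestricted coefficients, their size bounds are at least cubic. We prove that every such inequality has a GAC encoding with $O(n^2\log^5 n)$ clauses of at most three literals, whatever its coefficients. When size is the total number of literals, this is optimal up to logarithmic factors, even among encodings with no propagation guarantee. The proof rests on a result about simultaneous Diophantine approximation, which lets the $n$ copies share almost all of their work. It is an existence proof and does not give a polynomial-time construction.

We also show that, for individual constraints, GAC can be polynomially more expensive than detecting conflicts. There are inequalities, with coefficients of $O(\sqrt n)$ bits, that have consistent encodings of size $O(n\log^2 n)$ although all their GAC encodings contain $\Omega(n^{3/2}/\log n)$ literals.

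## 1. Introduction

A Pseudo-Boolean (PB) constraint is, for us, an inequality
$$C:\quad a_1x_1+\cdots+a_nx_n\le K$$
over Boolean variables, with positive integers $a_i$ and an integer $K\ge 0$. Any satisfiable linear inequality takes this form after complementing variables. Equalities are not considered.

When $C$ is translated into clauses, one wants unit propagation to detect that the true variables already weigh more than $K$ (*consistency*). One also wants it to set to false every variable that no longer fits (*generalized arc-consistency*, GAC).

Polynomial GAC encodings were found by Bailleux, Boufkhad, and Roussel (2009) and by Abío, Nieuwenhuis, Oliveras, Rodríguez-Carbonell, and Mayer-Eichberger (2012). The smallest published bound we know, $O(n^2\log^2 n\log a_{max})$, is due to Manthey, Philipp, and Steinke (2014). All three take, for each $k$, the constraint $C_k$ obtained by setting $x_k=1$, and encode it consistently. Since some constraints need coefficients of $\Omega(n)$ bits, these bounds are at least cubic in the worst case.

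Abío et al. (2012) were motivated by two goals: encodings that do not depend on the magnitude of the coefficients, and encodings that share structure among constraints. Plain BDDs offer both but can be exponential, while the bound obtained by coefficient decomposition depends on $a_{max}$ and pays for each $C_k$ separately. We show that the first goal can be reached, at essentially the least possible worst-case size, by sharing among $C_1,\dots,C_n$. The following example shows where the sharing comes from.

**Example 1.** *Take $101x_1+199x_2+170x_3+135x_4\le 390$, and let $e_k$ be the left-hand side of $C_k$ minus $390$. The first two coefficients are almost multiples of $100$. Hence, for $k\in\{1,2\}$, if we already know that $|e_k|\le 48$, then $e_k$ is within $1$ of the residue of $170x_3+135x_4-390$ modulo $100$, taken in $[-50,50)$. This residue mentions neither $x_1$ nor $x_2$, so one computation refines a coarse estimate for both $C_1$ and $C_2$.*

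It turns out that any $b$ coefficients have such an approximate common period at all but $O(b\log n)$ orders of magnitude.

**Main contributions and organization of this paper:**

- Section 3: The result on approximate common periods.
- Section 4: Monotone circuits for doing arithmetic, and for looking up values, relative to a unary counter.
- Section 5: Every PB constraint has a GAC encoding of size $O(n^2\log^5 n)$ (Theorem 16), while some need size $\Omega(n^2/\log n)$ in every encoding. The worst-case exponent is therefore 2.
- Section 6: Some PB constraints have consistent encodings of size $O(n\log^2 n)$ but need size $\Omega(n^{3/2}/\log n)$ for GAC (Theorem 18).
- Section 7: Related work, including the origin of the techniques we borrow.

Size always means the total number of literal occurrences. Our lower bounds thus also count clauses of bounded width, but not clauses of unbounded width. Both main theorems are existence results.

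## 2. Preliminaries

Logarithms are to base 2, $[P]$ is the truth value of $P$, and $n\ge2$. A CNF $S$, possibly with auxiliary variables, is an *encoding* of $C$ if the restrictions of its models to $x_1,\dots,x_n$ are exactly the models of $C$.

Let $A$ range over partial assignments to $x_1,\dots,x_n$, and call $A$ *extendable* if it extends to a model of $C$. The encoding is *consistent* if unit propagation finds a conflict from every non-extendable $A$. It is *GAC* if, in addition, unit propagation derives $\overline{x}_k$ whenever $A$ is extendable and $A\cup\{x_k\}$ is not.

A *monotone circuit* has binary AND and OR gates and the constants 0 and 1. A *wire* is an input, a constant or a gate. Define
$$e_k(x)=a_k+\sum_{i\ne k}a_ix_i-K,\qquad f_k(x)=[e_k(x)>0].$$

**Lemma 2.** *A monotone circuit with $L$ gates computing $f_1,\dots,f_n$ yields a GAC encoding of $C$ with $O(L+n)$ clauses of at most three literals. One computing $[\sum a_ix_i>K]$ yields a consistent encoding within the same bounds.*

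*Proof.* Take a variable for each gate. For $w=u\wedge v$ add $u\wedge v\to w$, for $w=u\vee v$ add $u\to w$ and $v\to w$, and assert the constant 1. In the first case add the clauses $\overline{f}_k\vee\overline{x}_k$. In the second, assert the negation of the output.

A model of $C$ extends to a model of these clauses by evaluating the circuit. Given $A$, let $x^A$ be $A$ with its undefined variables set to 0. Unless it finds a conflict, unit propagation makes true every gate whose value on $x^A$ is 1. This settles the second case.

In the first case, if $A$ is not extendable, then some $x_k$ is true in $A$ and $f_k(x^A)=1$, which gives a conflict. If $A$ is extendable, $x_k$ is undefined and $A\cup\{x_k\}$ is not extendable, then $f_k(x^A)=1$ and $\overline{x}_k$ is propagated. □

We use three published results.

- **Small coefficients** (Muroga, Toda, & Takasu, 1961). Every PB constraint is equivalent to one whose numbers are at most $2^{O(n\log n)}$. Zero coefficients can be avoided by passing to $(n+1)a_i+1$ and $(n+1)K+n$.
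- **Merging** (Batcher, 1968). Two sorted 0/1 sequences of length at most $N$ can be merged with $O(N\log N)$ monotone gates. Hence $N$ bits can be sorted with $O(N\log^2N)$ gates.
- **Slices** (Berkowitz, 1982; Valiant, 1986). Suppose a function of $N$ variables is 0 on inputs with fewer than $N_0$ ones and 1 on inputs with more than $N_0$ ones. If it has a circuit of size $L$, then it has a monotone circuit of size $O(L+N\log^2N)$.

Our lower bounds use two standard counts.

**Lemma 3.**

1. *For even $b$, there are at least $2^{b^2/4}$ inequivalent PB constraints on $b$ variables with all numbers below $2^b$.*
2. *Up to renaming auxiliary variables, there are $2^{O(L\log(L+b))}$ CNFs of size at most $L$ with $O(b)$ designated variables.*

*Proof.* Let $d=b/2$. For $r_1,\dots,r_d\in\{0,\dots,2^d-1\}$ consider $\sum_j(2^d+r_j)z_j+y\le 2^{d+1}-1$, where $y$ is a $d$-bit binary number. When $z_j$ is the only true $z$-variable, the constraint reads $y\le 2^d-1-r_j$. So its models determine every $r_j$. For the second claim, each literal occurrence is described by $O(\log(L+b))$ bits. □

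## 3. Common Periods at Almost Every Scale

Write $\|t\|$ for the distance from $t$ to the nearest integer. Dirichlet's theorem provides approximate common periods of $b$ numbers, but it locates them only within an exponentially wide range. We need to prescribe their magnitude up to a constant factor.

**Lemma 4.** *Let $a_1,\dots,a_b$ be real numbers and $0<\varepsilon\le 1/2$. For all but at most $8b\log(b/\varepsilon)$ integers $\sigma$, there is a real $\Lambda\in[2^{\sigma-1},2^{\sigma+4}]$ with $\sum_j\|a_j/\Lambda\|\le\varepsilon$.*

*Proof.* Let $\lambda=1-2\varepsilon^2/b^2$, let $|z|$ denote the $\ell_1$-norm, and put
$$\psi(\xi)=\sum_{z\in\mathbb Z^b}\lambda^{|z|}e^{2\pi \mathrm i\,\xi\, a\cdot z}=\prod_{j=1}^b\frac{1-\lambda^2}{|1-\lambda e^{2\pi\mathrm i\,\xi a_j}|^2}>0 .$$
Let $\gamma$ be a standard Gaussian, with density $\varphi$. Writing $u_z=2\pi\,a\cdot z/2^\sigma$, define
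$$D(\sigma)=\mathbb E\,\psi(\gamma/2^\sigma)=\sum_z\lambda^{|z|}e^{-u_z^2/2}.$$
The function $D$ is nondecreasing, and
$$1\le D(\sigma)\le\left(\frac{1+\lambda}{1-\lambda}\right)^b\le(b/\varepsilon)^{2b}.$$
So each residue class modulo 4 contains at most $2b\log(b/\varepsilon)$ integers $\sigma$ with $D(\sigma+4)>2D(\sigma)$. These are the exceptions.

Fix any other $\sigma$. Let $\widehat{\Pr}$ and $\widehat{\mathbb E}$ refer to drawing $\gamma$ with density $\varphi(t)\psi(t/2^\sigma)/D(\sigma)$, and set $\xi=\gamma/2^\sigma$. We bound three probabilities.

1. We have $\mathbb E[\gamma^2e^{\mathrm iu\gamma}]=(1-u^2)e^{-u^2/2}\le e^{-u^2/2}$. Hence $\widehat{\mathbb E}\gamma^2\le1$, and $\widehat{\Pr}[|\gamma|>2]\le1/4$.

2. For $|t|\le1/16$ we have $\varphi(t)\le\sqrt e\,\varphi(16t)$. Hence
$$\widehat{\Pr}[|\gamma|\le1/16]\le\frac{\sqrt e}{16}\cdot\frac{D(\sigma+4)}{D(\sigma)}<\frac14 .$$

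3. Let $\mathbf 1_j$ be the $j$-th unit vector. Shifting the summation index gives
$$\widehat{\mathbb E}\cos(2\pi\xi a_j)=\frac1{D(\sigma)}\sum_z\lambda^{|z-\mathbf 1_j|}e^{-u_z^2/2}\ge\lambda .$$
As $1-\cos2\pi t\ge8\|t\|^2$, we obtain $\widehat{\mathbb E}\sum_j\|\xi a_j\|^2\le b(1-\lambda)/8=\varepsilon^2/(4b)$. So $\sum_j\|\xi a_j\|^2>\varepsilon^2/b$ has probability at most $1/4$.

Some $\gamma$ avoids all three events. By the Cauchy–Schwarz inequality, $\Lambda=2^\sigma/|\gamma|$ is as required. □

## 4. Computing Relative to a Counter

A residue like the one in Example 1 is not a monotone function of $x$, so Lemma 2 cannot use it directly. We get around this by giving a function a separate wire for each value of a counter.

### 4.1 Counters, Bits and Words

**Definition 5.** *A* counter *of range $N$ is a function $p:\{0,1\}^n\to\{0,\dots,N\}$ together with wires computing $[p\ge v]$ for all $v$.*

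*A* $p$-bit *is a family of wires $w_0,\dots,w_N$. Its value at $x$ is $w_{p(x)}(x)$. Wires with other indices are taken to be 0.*

*A* $p$-word *consists of $O(\log n)$ pairs $(d_j,\overline d_j)$ of $p$-bits. It* has value $\theta$ at $x$ *if, at $x$, the $d_j$ are the two's complement digits of the integer $\theta$ and $\overline d_j=1-d_j$. At some inputs a word may have no value.*

**Example 6.** *For $p=x_1+x_2$, the wires $w_0=1$, $w_1=x_2$, $w_2=0$ form a $p$-bit whose value is always $\overline{x}_1$.*

The *cost* of an operation is the number of monotone gates it adds. Adding two counters of range $N$ costs $O(N\log N)$, by merging. Adding a nonnegative integer constant, multiplying by a positive one, or dividing by it and rounding down only rearranges wires.

Ordinary arithmetic is available on $p$-words. Given a circuit of size $L$, remove its negations by De Morgan's laws, keeping a wire for every gate and one for its complement. Then make one copy for each value $v$ of $p$. This costs $O(LN)$, and the result is correct at every input where the operands have values. The number $p$ itself may be an operand, since it is constant in each copy. In particular, additions, subtractions and shifts cost $O(N\log n)$.

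**Lemma 7 (Lifting).** *Let $p,q$ be counters of range $N$. At cost $O(N\log N)$, a $p$-bit can be turned into a $(p+q)$-bit with the same value at every input.*

*Proof.* Let the bit have wires $w_v$ and value $u$. Then $2p+u$ is a counter, because
$$[2p+u\ge2v]=[p\ge v],\qquad[2p+u\ge2v+1]=[p\ge v+1]\vee([p\ge v]\wedge w_v).$$
Add $2q$ to it. When $p+q=v$, the wire $[2(p+q)+u\ge2v+1]$ equals $u$. □

### 4.2 Lookups

Lifting only moves a bit to a larger counter. The next lemma moves it from a counter $g$ to an arbitrary counter $p$, provided that a $p$-word tells us the value of $g$. Connecting every value of $p$ to every value of $g$ would have quadratic cost. Instead, we go up to $p+g$ and then remove $g$ one binary digit at a time.

**Lemma 8 (Lookup).** *Let $p,g$ be counters of range $N\ge n$, let $u$ be a $g$-bit and let $\Theta$ be a $p$-word. At cost $O(N\log^2N)$ one obtains a $p$-bit that equals*
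$$[g>\theta]\vee([g=\theta]\wedge u)$$
*at every input where $\Theta$ has a value $\theta$ with $|\theta|\le N$. In particular, taking $u=1$ gives $[g\ge\theta]$.*

*Proof.* After adding $N$ to both, we may assume that $g$ and $\theta$ lie in $[0,2^\ell)$, where $2^\ell=O(N)$. For $0\le j\le\ell$ build the counter
$$h_j=p+2^j\lfloor g/2^j\rfloor .$$
Thus $h_0=p+g$ and $h_\ell=p$. We construct an $h_j$-bit $u_j$ that equals $1$, $u$ or $0$ according as $g\bmod2^j$ is greater than, equal to or smaller than $\theta\bmod2^j$. Then $u_\ell$ is the required bit.

The bit $u_0$ is $u$, lifted to $h_0$. Suppose that $u_j$ has wires $w_v$. Lift the complemented $j$-th digit of $\Theta$ from $p$ to $h_{j+1}$, and call its wires $t_v$. Define $u_{j+1}$ by
$$w'_v=\bigl(t_v\wedge([h_j>v]\vee w_v)\bigr)\ \vee\ \bigl([h_j>v]\wedge w_{v+2^j}\bigr).$$
Let $g_j,\theta_j$ be the $j$-th digits of $g,\theta$, and let $v=h_{j+1}(x)$. Then $h_j=v+2^jg_j$, so $[h_j>v]=g_j$, and $t_v=1-\theta_j$. There are two possibilities:

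- If $g_j=0$, then $w_v=u_j$, so $w'_v=[\theta_j=0]\wedge u_j$.
- If $g_j=1$, then $w_{v+2^j}=u_j$, so $w'_v=[\theta_j=0]\vee u_j$.

Both agree with the specification of $u_{j+1}$. Each of the $\ell$ steps costs $O(N\log N)$. □

### 4.3 Small Weighted Sums

From now on, $\nu$ is the power of two with $n\le\nu<2n$.

**Lemma 9.** *Let $H\subseteq\{1,\dots,n\}$ and let the $c_i$ be integers. Each of the following costs $O(n\log^3n)$.*

1. *For a power of two $M=n^{O(1)}$ and $p=\sum_{i\in H}x_i$, a $p$-word with value $(\sum_{i\in H}c_ix_i)\bmod M$ at every input.*
2. *For $0\le c_i\le32\nu$, the counter $\lfloor\sum_{i\in H}c_ix_i/\nu\rfloor$, of range $32n$.*

*Proof.*

1. If $|H|\le1$, the word is constant for each value of $p$. Otherwise split $H$ into halves, recurse, lift both words to $p$, and add them modulo $M$. Apart from the recursion, this costs $O(|H|\log^2n)$.

2. Let $\nu=2^\ell$. For $j<\ell$, obtain by sorting the counter $N_j$ of true variables $x_i$, $i\in H$, such that the $j$-th digit of $c_i$ is 1. The carries $t_0=0$ and $t_{j+1}=\lfloor(t_j+N_j)/2\rfloor$ are counters of range $n$. The result is $t_\ell+\sum_{i\in H}\lfloor c_i/\nu\rfloor x_i$. This takes $O(\log n)$ sortings and mergings of $O(n)$ wires. □

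## 5. A Nearly Quadratic GAC Encoding

Replace $C$ by an equivalent constraint with small coefficients, and then replace $a_i$ by $2a_i$ and $K$ by $2K+1$. Now every $e_k(x)$ is odd, hence nonzero, and
$$K+\sum_i a_i<2^m\qquad\text{for some } m=O(n\log n).$$
The *scales* are the integers $0,\dots,m-1$. Index $i$ *has scale* $s$ if $2^s\le a_i<2^{s+1}$.

### 5.1 Shared Tests

To find the sign of $e_k$ we go down through the scales. At each one, we either learn the sign or halve our bound on $|e_k|$. A test performs a sequence of such steps for all $k$ in a set $I$ at once. It works relative to the number of true heavy variables outside $I$, that is, to a counter of the form
$$p_{I,s}=\sum_{i\notin I,\ a_i\ge2^s}x_i .$$

**Definition 10.** *Let $\emptyset\ne I\subseteq\{1,\dots,n\}$ and $0\le s<t\le m$. An* $I$-test for $[s,t)$ *consists of the counter $p=p_{I,t}$, two $p$-bits $\alpha,\beta$ and a $p$-word $Q$. For every $k\in I$ and every $x$ with $|e_k(x)|<2^t$, they must satisfy:*

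1. *If $\alpha=1$, then $e_k>0$.*
2. *If $\beta=0$, then $e_k<0$.*
3. *If $\alpha=0$ and $\beta=1$, then $|e_k|<2^s$ and $Q$ has value $p_{I,s}-p_{I,t}$.*

The word $Q$ is what allows us to look up the outcome of the next test.

**Lemma 11 (Concatenation).** *From $I$-tests for $[s,t)$ and $[r,s)$ one obtains an $I$-test for $[r,t)$ at cost $O(n\log^3n)$.*

*Proof.* Call the tests $(\alpha_1,\beta_1,Q_1)$ and $(\alpha_2,\beta_2,Q_2)$, respectively. Apply Lemma 8 to each of the $O(\log n)$ bits of the second test, with $p=p_{I,t}$, $g=p_{I,s}$ and $\Theta=p+Q_1$. With the resulting $\alpha_2',\beta_2',Q_2'$, put
$$\alpha=\alpha_1\vee(\beta_1\wedge\alpha_2'),\qquad\beta=\alpha_1\vee(\beta_1\wedge\beta_2'),\qquad Q=Q_1+Q_2'.$$
Let $k\in I$ and $|e_k(x)|<2^t$. If $\alpha_1=1$, then $\alpha=\beta=1$ and $e_k>0$. If $\alpha_1=\beta_1=0$, then $\alpha=\beta=0$ and $e_k<0$.

In the remaining case $\Theta$ has value $g(x)$, so every primed bit equals the corresponding bit of the second test. Moreover $|e_k|<2^s$, so the guarantees of the second test apply and give conditions 1–3. □

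**Lemma 12 (Inheritance).** *Let $\emptyset\neq J\subseteq I$, and suppose that no index of $I$ has its scale in $[s,t)$. From an $I$-test for $[s,t)$ one obtains a $J$-test for $[s,t)$ at cost $O(n\log^2n)$.*

*Proof.* The difference $p_{J,t}-p_{I,t}$ is a sum of variables, so by Lemma 7 all bits of the test can be lifted to $p_{J,t}$. The assumption gives $p_{J,s}-p_{J,t}=p_{I,s}-p_{I,t}$. □

Note that neither cost depends on the number of scales covered.

### 5.2 A Test for One Scale

**Definition 13.** *A scale $s$ is* good *for $I$ if no index of $I$ has scale $s$ and there is a real $\Lambda$ with*
$$8\nu\,2^s\le\Lambda\le256\nu\,2^s,\qquad\sum_{i\in I}\operatorname{dist}(a_i,\Lambda\mathbb Z)\le2^s/32 .$$

A scale that is good for $I$ is good for every subset of $I$.

**Corollary 14.** *All but $O(|I|\log n)$ scales are good for $I$.*

*Proof.* Apply Lemma 4 to the coefficients in $I$, with $\varepsilon=1/(8192\nu)$ and $\sigma=s+\log(16\nu)$. The first requirement of Definition 13 excludes at most $|I|$ further scales. □

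**Lemma 15.** *If $s$ is good for $I$, or if $|I|=1$, there is an $I$-test for $[s,s+1)$ of cost $O(n\log^3n)$.*

*Proof.* If $I=\{k\}$, set $\kappa=a_k$ and $\Lambda=8\nu2^s$. Otherwise set $\kappa=0$ and take $\Lambda$ from Definition 13. In both cases, for all $k\in I$ and all $x$, the number
$$Z=a_k+\sum_{i\in I\setminus\{k\}}a_ix_i$$
is within $2^s/32$ of $\kappa+\Lambda\mathbb Z$.

*Construction.* Choose a power of two $M$ such that $\delta=\Lambda/M$ and $\Delta=\nu\delta$ satisfy
$$2^s/16<\Delta\le2^s/8 .$$
Then $64\nu^2\le M<4096\nu^2$. Let $c_i$ be an integer nearest to $a_i/\delta$, and $c_0$ one nearest to $(K-\kappa)/\delta$. Split the indices outside $I$ into the heavy ones, $H$, with $a_i\ge2^{s+1}$, and the light ones, $L$. Then $p=p_{I,s+1}=\sum_{i\in H}x_i$.

Let $u\in[-M/2,M/2)$ be the residue of $c_0-\sum_{i\in H}c_ix_i$ modulo $M$, and put
$$\theta=\lfloor u/\nu\rfloor,\qquad g=\Bigl\lfloor\sum_{i\in L}c_ix_i/\nu\Bigr\rfloor .$$
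By Lemma 9.1, $\theta$ is available as a $p$-word, and $|\theta|=O(n)$. Since $0\le c_i\le32\nu$ for $i\in L$, Lemma 9.2 makes $g$ a counter. Two lookups give the $p$-bits
$$\alpha=[g\ge\theta+3],\qquad\beta=[g\ge\theta-2].$$

*Correctness of $\alpha$ and $\beta$.* Fix $k\in I$ and $x$ with $|e_k|<2^{s+1}$. Write $e_k=Y-T$, where
$$Y=\sum_{i\in L}a_ix_i,\qquad T=K-Z-\sum_{i\in H}a_ix_i .$$
From $0\le Y\le(n-1)2^{s+1}$ we get $|T|<n2^{s+1}$.

At most $n$ rounded numbers enter $u$. Therefore $u\delta\equiv T+\eta\pmod\Lambda$ for some $\eta$ with
$$|\eta|\le2^s/32+n\delta/2\le\Delta .$$
We have $|T+\eta|<4\nu2^s\le\Lambda/2$, and $u\delta\in[-\Lambda/2,\Lambda/2)$. So the congruence is an equality, and
$$-2<\theta-T/\Delta\le1 .$$
The rounding of the light coefficients similarly gives $-3/2<g-Y/\Delta\le1/2$. Together,
$$|(g-\theta)-e_k/\Delta|<3 .$$
Thus $\alpha=1$ implies $e_k>0$, and $\beta=0$ implies $e_k<0$. If $\alpha=0$ and $\beta=1$, then $|g-\theta|\le2$, and so $|e_k|<5\Delta<2^s$.

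*The word $Q$.* It must have value $q=p_{I,s}-p_{I,s+1}$, the number of true variables of scale $s$ in $L$. The function $q$ is a counter. These variables have $c_i\ge8\nu$, so $g'=g-5q$ is a counter too: apply Lemma 9.2 after subtracting $5\nu$ from their $c_i$.

Suppose that $|g-\theta|\le2$, and let $c$ be an integer. If $q\le c-1$, then $g'\ge\theta-5c+3$. If $q\ge c$, then $g'\le\theta-5c+2$. Hence
$$[q<c]=[g'\ge\theta-5c+3].$$
So, when $c$ is given as a $p$-word, two lookups produce both $[q\ge c]$ and its complement as $p$-bits.

We now determine the digits of $q$ from the most significant one down. For digit $j$, let $c$ be $2^j$ plus the contribution of the higher digits, which are already known. The digit is then $[q\ge c]$. This takes $O(\log n)$ lookups on numbers of magnitude $O(n)$, at total cost $O(n\log^3n)$. □

### 5.3 The Encoding

**Theorem 16.** *For every PB constraint on $n$ variables there exists a GAC encoding with $O(n^2\log^5n)$ clauses, each with at most three literals. The implied constant does not depend on the coefficients.*

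*Proof.* Take a balanced binary tree whose root is $\{1,\dots,n\}$, in which each set is split into halves until singletons are reached. For an internal node $I$, let $R(I)$ be the set of scales that are not good for $I$. For a leaf, let $R(I)=\emptyset$. Then $R(J)\subseteq R(I)$ whenever $J$ is a child of $I$.

The *runs* of $I$ are the maximal intervals of scales disjoint from $R(I)$. There are at most $|R(I)|+1$ of them. Going down the tree, we build an $I$-test for each run of each node $I$.

At the root, apply Lemma 15 to every good scale and concatenate by Lemma 11. This takes $O(m)$ operations.

Now let $J$ be a child of $I$. By Lemma 12, $J$ inherits a test for each run of $I$. Lemma 15 provides a $J$-test for each scale in $R(I)\setminus R(J)$, since either that scale is good for $J$ or $J$ is a leaf. Every run of $J$ is a union of consecutive pieces of these two kinds, and we concatenate them. This takes $O(|R(I)|+1)$ operations.

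By Corollary 14, the total number of operations is
$$O\Bigl(m+\sum_I|I|\log n\Bigr)=O(n\log^2n).$$
Each costs $O(n\log^3n)$, so the circuit has $O(n^2\log^5n)$ gates.

At the leaf $\{k\}$ we have a test for $[0,m)$. Its counter is identically 0, so its bit $\alpha$ is an ordinary wire. The hypothesis $|e_k|<2^m$ holds at every input, and the third case of Definition 10 cannot occur because $|e_k|\ge1$. If $e_k<0$, then $\alpha=0$ by condition 1. If $e_k>0$, then $\beta=1$ by condition 2, and hence $\alpha=1$. So $\alpha=f_k$, and Lemma 2 completes the proof. □

**Corollary 17.** *The worst-case size of a smallest GAC encoding of a PB constraint on $n$ variables is between $\Omega(n^2/\log n)$ and $O(n^2\log^5n)$. The same holds for consistent encodings and for arbitrary encodings.*

*Proof.* An encoding determines the function it encodes. By Lemma 3, if size $L$ always suffices, then $L\log(L+n)=\Omega(n^2)$. □

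## 6. GAC Can Be More Expensive than Consistency

Corollary 17 says that GAC costs almost nothing extra in the worst case. One might hope that this holds constraint by constraint, so that a small consistent encoding could always be upgraded with polylogarithmic overhead. It does not.

**Theorem 18.** *For infinitely many $n$ there is a PB constraint on $n$ variables, with numbers of $O(\sqrt n)$ bits, that has a consistent encoding of size $O(n\log^2n)$, while all its GAC encodings have size $\Omega(n^{3/2}/\log n)$.*

The constraint contains many copies of one hard constraint. A consistent encoding can add up the copies and handle the hard coefficients once. A GAC encoding needs different clauses for each copy. The proof takes up the rest of this section.

### 6.1 The Constraint

Let $b$ be even and let $C':\sum_{j=1}^bc_jz_j\le T$ be a PB constraint with numbers below $2^b$, to be chosen later. Put
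$$c=\sum_jc_j,\qquad R=bc+T+1,\qquad W=2bR+c,\qquad K=2bW .$$
For $1\le i\le b$, *block* $i$ has variables $y_{i,j}$ with coefficient $R+c_j$ and $y'_{i,j}$ with coefficient $R$, for $1\le j\le b$. Each block has total weight $W$. There is also a *selector* $x_i$, with coefficient $K-K_i$, where
$$K_i=(i-1)W+bR+T<bW .$$
The constraint $C$ says that the total weight is at most $K$. It has $n=2b^2+b$ variables and numbers of $O(b)$ bits.

If no selector is true, $C$ holds. If two are true, it fails. If $x_i$ is the only true selector, $C$ holds exactly when the true block variables weigh at most $K_i$.

### 6.2 A Small Consistent Encoding

Let $Y$ be the number of true block variables and let $N_j=\sum_iy_{i,j}$. The true block variables weigh $RY+\sum_jc_jN_j$. By the choice of $R$, this exceeds $K_i$ exactly when
$$Y>(2i-1)b,\qquad\text{or}\qquad Y=(2i-1)b\ \text{ and }\ \sum_jc_jN_j>(i-1)c+T .$$

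Define a function $F$ of the block variables and $2b^2$ further inputs. It is 1 if more than $2b^2+b$ inputs are true, and 0 if fewer are. If exactly that many are true, it is
$$\Bigl[\sum_jc_jN_j>\lfloor Y/(2b)\rfloor\,c+T\Bigr].$$
The counts take $O(n)$ ordinary gates. Each of the $b$ products multiplies a $b$-bit number by an $O(\log b)$-bit number. So $F$ has a circuit of size $O(n\log n)$ and, by the result on slices, a monotone circuit of size $O(n\log^2n)$.

Let $u_l=x_1\vee\dots\vee x_l$ for $1\le l\le b$, and feed $2b$ copies of each $u_l$ into the further inputs. If $x_i$ is the only true selector, $F$ has $Y+2b(b-i+1)$ true inputs. This number equals $2b^2+b$ precisely when $Y=(2i-1)b$. Hence $C$ is violated exactly when
$$[\text{at least two selectors are true}]\ \vee\ (u_b\wedge F).$$
Lemma 2 gives a consistent encoding of size $O(n\log^2n)$, for every choice of $C'$.

### 6.3 The Lower Bound

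For $z\in\{0,1\}^b$ let
$$E_{i,z}=\{y_{i,j}:z_j=1\}\cup\{y'_{i,j}:z_j=0\}.$$
Say that a CNF *computes $C'$ on block $i$* if, for all $z$, unit propagation from $E_{i,z}$ finds no conflict, and derives $\overline{x}_i$ exactly when $z$ violates $C'$. Such a CNF determines the models of $C'$. By Lemma 3, we can choose $C'$ so that every CNF computing it on a block has size $\Omega(b^2/\log b)$.

Let $S$ be any GAC encoding of $C$. Let $A_i$ set all variables of blocks $1,\dots,i$ to true, and let $U_i$ be its closure under unit propagation. Since $A_b$ is extendable, no conflict arises, and $U_0\subseteq U_1\subseteq\dots\subseteq U_b$.

Form $S_i$ from the clauses of $S$ that are not true in $U_{i-1}$ and have all their variables defined in $U_i$, deleting from them the literals that are false in $U_{i-1}$. A clause with all its variables defined in $U_i$ is true in $U_i$, so it contributes to no later $S_{i'}$. Therefore
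$$\operatorname{size}(S)\ge\sum_{i=1}^b\operatorname{size}(S_i).$$

We claim that $S_i$ computes $C'$ on block $i$. The assignment $A_{i-1}\cup E_{i,z}$ is extendable and has weight $(i-1)W+bR+\sum_jc_jz_j$. Let $V$ be its closure under unit propagation on $S$. By GAC and the soundness of propagation, $\overline{x}_i\in V$ exactly when this weight exceeds $K_i$, that is, when $z$ violates $C'$. Also, $\overline{x}_i\notin U_{i-1}$, because $A_{i-1}\cup\{x_i\}$ is extendable.

We have $U_{i-1}\subseteq V\subseteq U_i$, so $V$ can be computed starting from $U_{i-1}\cup E_{i,z}$. A clause that propagates a new literal during this computation is not true in $U_{i-1}$ and has all its variables defined in $U_i$. Its shortened form therefore lies in $S_i$. By induction, propagation on $S_i$ from $E_{i,z}$ derives every literal of $V\setminus U_{i-1}$. Conversely, it derives only literals of $V$, since the deleted literals are false in $V$. This proves the claim.

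It follows that $\operatorname{size}(S)=\Omega(b^3/\log b)=\Omega(n^{3/2}/\log n)$, which completes the proof of Theorem 18. □

## 7. Related Work

Table 1 lists the main polynomial encodings. Abío, Mayer-Eichberger, and Stuckey (2020) give a broader survey. All earlier entries come with efficient constructions. Theorem 16 improves on the bound of Manthey et al. when $\log a_{max}$ grows faster than $\log^3n$, and in the worst case it gains a factor of $n$, up to logarithms.

| Encoding | Reference | Clauses | Consistent | GAC |
|---|---|---|---|---|
| Adders | Warners (1998) | $O(n\log a_{max})$ | no | no |
| Global watchdog | Bailleux et al. (2009) | $O(n^2\log n\log a_{max})$ | yes | no |
| Local watchdog | Bailleux et al. (2009) | $O(n^3\log n\log a_{max})$ | yes | yes |
| One decomposed BDD | Abío et al. (2012) | $O(n^2\log a_{max})$ | yes | no |
| $n$ decomposed BDDs | Abío et al. (2012) | $O(n^3\log a_{max})$ | yes | yes |
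| Binary merger | Manthey et al. (2014) | $O(n^2\log^2n\log a_{max})$ | yes | yes |
| Shared tests (existence) | Theorem 16 | $O(n^2\log^5n)$ | yes | yes |

Table 1: Polynomial encodings of PB constraints.

The correspondence between unit propagation and monotone circuits, of which Lemma 2 is the easy direction, is due to Bessiere, Katsirelos, Narodytska, and Walsh (2009). They also turn consistency into GAC with a factor $n$ overhead. Theorem 18 shows that a factor $\Omega(\sqrt n/\log^3n)$ is unavoidable, already for a single PB constraint. Bailleux (2010) asks how the size of a GAC encoding relates to the cost of its individual filtering functions, here the $f_k$, and points out that they might share clauses.

The words of Section 4 build on Berkowitz's (1982) observation that negation can be simulated on a slice. Valiant (1986) computes all the leave-one-out thresholds of an unweighted sum in near-linear size. Lemma 9.2 is the carry computation of the watchdog encodings, and related ideas underlie the monotone circuits of Beimel and Weinreb (2006) for a single weighted threshold function.

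Lemma 4 can be read as a dual of a lemma of Goemans (see Radzik, 1992): a geometrically decreasing sequence of positive signed subset sums of $b$ numbers has length $O(b\log b)$. Its proof borrows the use of Gaussian weights and Fourier positivity from Banaszczyk (1993). Frank and Tardos (1987) used simultaneous approximation to shrink coefficients. Here it serves to remove a set of variables from a comparison.

The splitting of clauses in Section 6.3 is close in spirit to the direct sum theorem of Galbiati and Fischer (1981) for monotone circuits. Finally, Krapivin, Przybocki, and Subercaseaux (2026) show that wide clauses can bring the number of clauses well below counting bounds such as Lemma 3. This is why our lower bounds are stated for literals.

## 8. Conclusions and Future Work

Up to logarithmic factors, the worst-case size of a GAC encoding of a PB inequality is $n^2$, the same as that of an encoding with no propagation guarantee. For individual constraints, on the other hand, GAC and consistency are polynomially apart.

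Several questions remain. We have no polynomial-time algorithm for the coefficient reduction that starts Section 5, or for finding the periods of Lemma 4, and we make no claim about practical performance. It would be valuable to know whether nearly quadratic GAC encodings can be constructed efficiently. The largest ratio between GAC size and consistent size for a PB constraint now lies between $\Omega(\sqrt n/\log^3n)$ and $O(n)$. It is also open whether the separation holds for the number of clauses when their width is unbounded.
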